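# How Many Trials Does Population Information Need? Matching Bounds for Conditionally Independent Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural ensembles are often assembled from separately recorded cells, each tested $n$ times on each of $K$ stimuli. We ask how large $n$ must be to estimate the mutual information between the stimulus and $M$ conditionally independent neurons, each with $q$ possible responses. For accuracy $\varepsilon$ simultaneously under all priors on the tested stimuli, the answer is $\Theta\big(Mq/(\varepsilon\log(M/K))\big)$. This holds for large $M$ when $K\le M/(\log M)^{50}$, $q\le M/K$, and $\varepsilon$ lies between $4(K/M)^{1/8}$ and a small constant. If also $K\le M^{1-\gamma}$ for a fixed $\gamma>0$, the same order is needed for the uniform prior alone. For fixed $q$ and $\varepsilon$, the number of trials is thus sublinear in $M$, whereas plug-in estimates, their anthropic corrections, and trained decoders need at least order $M$ trials in the worst case. The upper bound rests on a comparison theorem: among populations that are close neuron by neuron, the sum of the single-neuron informations, as a function of the prior, approximately determines the population information.

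### Index Terms

Conditional independence; information estimation; minimax lower bound; population coding; redundancy

## I. Introduction

Mutual information (MI) is a standard measure of how well a group of neurons discriminates between stimuli. Comparing it with the sum of the single-neuron informations gives a standard measure of redundancy. Two resources limit the accuracy of both measurements: the number $K$ of stimuli and the number $n$ of trials per stimulus.

Gastpar, Gill, Huth, and Theunissen [1] addressed the first limitation. They showed that, as $n\to\infty$, the plug-in estimate and a leave-one-out version of it, the anthropic correction, bracket the MI in expectation. They also gave tail and variance bounds for finite $n$. Those bounds involve the size of the response alphabet divided by the square of the smallest response probability. For $M$ neurons with $q$ responses each, this ratio is at least $q^{3M}$. Exponential growth is unavoidable for unstructured responses. Histogram estimates degenerate in large populations [2], and optimal entropy estimators save only a factor logarithmic in the alphabet size [3]–[5].

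The ensembles of [1] have more structure, because they were assembled from cells recorded in several birds. The natural model for such data makes the neurons independent given the stimulus. This model has a long history in redundancy analysis [6] and is now applied to large recordings [7]. Under it, each response distribution can be learned to total variation $\varepsilon$ from order $Mq/\varepsilon^2$ trials. For the related task of estimating the total variation distance between two product distributions, this many samples suffice [8] and order $M/\log M$ are necessary [9]; the gap is recorded in [10]. We know of no published guarantee for the MI of an arbitrary conditionally independent population from $o(Mq)$ trials.

This paper determines how far the finite-$n$ guarantees of [1] can be improved in this model. In the range stated in the abstract, the best error over all priors has order
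$$\frac{Mq}{n\log(M/K)} .$$

The obstacle is that population MI is not a sum over neurons, so the usual bias corrections do not apply to it directly. The sum of the single-neuron informations can be corrected, but it ignores redundancy. We show that this sum does account for redundancy once it is known under every prior, provided each neuron is also known roughly. This turns a correction of the sum into an optimal estimate of the population MI.

Section II contains the estimator and the bounds. Section III compares it with plug-in and decoding methods, and Section IV treats redundancy. The longer proofs are in the appendices.

### A. Notation

Logarithms are natural, $K,q\ge2$, and
$$\ell=\log M,\qquad \kappa=K/M .$$
A *population* $p$ consists of distributions $p_{m,s}$ on $\{1,\dots,q\}$, one for each neuron $m\le M$ and stimulus $s\le K$. Given a prior $w$ on the stimuli, let $S\sim w$, and let $R_m\sim p_{m,S}$ be conditionally independent given $S$. Write
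$$I_p(w)=I(S;R_1,\dots,R_M),\qquad J_{p,m}(w)=I(S;R_m),\qquad \Psi_p(w)=\sum_{m=1}^M J_{p,m}(w).$$
Conditional independence gives $I_p\le\Psi_p$. For the uniform prior $w_{\rm u}$, the quantity $I_p(w_{\rm u})$ is the infinite-trial limit called $\hat I_0^{(K)}$ in [1].

The data are $n$ draws from each $p_{m,s}$, all independent. The empirical population formed from the first $j$ trials is $\hat p^{(j)}$. We use the distance
$$\rho(p,p')=\max_{m,s}\big\|\sqrt{p_{m,s}}-\sqrt{p'_{m,s}}\big\|_2 .$$
"Large $M$" means that $M$ exceeds an absolute constant. Constants and logarithmic exponents have not been optimized.

## II. Population Information From Single-Neuron Sums

For the two definitions below, let $M$ be large and assume
$$K\le M/\ell^{50},\qquad q\le M,\qquad n\ge Mq/\ell. \tag{1}$$

### Definition 1

Put $d=\lfloor \log(M/K)/40\rfloor$ and $b=\lfloor n/(2d)\rfloor$. With $P_i$ the Legendre polynomials, define $c_1,\dots,c_{2d-1}$ by
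$$Q(u)=\Big(\frac1{d^2}\sum_{i=0}^{d-1}(2i+1)P_i(2u-1)\Big)^2=\sum_{i=1}^{2d-1}c_iu^{i-1}.$$
The *extrapolated sum* is
$$\hat\Psi(w)=\sum_{i=1}^{2d-1}c_i\,\Psi_{\hat p^{(ib)}}(w).$$
We also set
$$\beta_0=\frac{Mq}{bd^2}\le\frac{320\,Mq}{n\log(M/K)} .$$

### Definition 2

A population $p'$ is *admissible* if $\rho(p',\hat p^{(n)})\le \ell^2/\sqrt M$ and
$$|\hat\Psi(w)-\Psi_{p'}(w)|\le\beta_0+\kappa^{1/4}\Big(1+\sqrt{\Psi_{p'}(w)}\Big)\quad\text{for all }w. \tag{2}$$
The estimate of $I_p$ is $I_{p'}$ for any admissible $p'$. If there is none, take $p'=\hat p^{(n)}$.

### Remark 1

Extrapolation in the number of trials is familiar from [11], and its relation to polynomial approximation is studied in [12], [13]. Fitting a surrogate distribution to corrected statistics appears in [3], [14]. The new point is that matching the additive statistics in (2) controls the nonadditive quantity $I_p$.

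### A. Basic Properties

The following two lemmas are proved in Appendix I.

**Lemma 1.** If $M\ge3$ and $q\le M$, then for all $p,p',m,w$,
$$\Big|\sqrt{J_{p,m}(w)}-\sqrt{J_{p',m}(w)}\Big|\le\sqrt{2/M}+2\sqrt\ell\,\rho(p,p').$$

**Lemma 2.** In Definition 1, $\sum_i|c_i|\le\kappa^{-1/10}$. Moreover, $|\mathbb E\hat\Psi(w)-\Psi_p(w)|\le\beta_0$ for all $p$ and $w$.

### B. Comparison of Two Populations

For $\tau\ge0$, put
$$\omega(\tau)=10\sqrt{K\ell}\,\big(\tau+\tau^2\sqrt M\big)+4M^{-3}.$$

**Theorem 1.** Let $M\ge20$ and $K,q\le M$. Suppose that populations $p,p'$ and numbers $\tau,\beta,\sigma\ge0$ satisfy, for all $m$ and $w$,
$$\Big|\sqrt{J_{p,m}(w)}-\sqrt{J_{p',m}(w)}\Big|\le\tau, \tag{3}$$
$$|\Psi_p(w)-\Psi_{p'}(w)|\le\beta+\sigma\sqrt{\Psi_p(w)}. \tag{4}$$
Then
$$\sup_w|I_p(w)-I_{p'}(w)|\le\beta+2\sigma\sqrt{\log K}+(3+2\log K)\sqrt{\omega(\tau)} .$$

The proof is in Appendix II. In our application $M\tau^2$ is a power of $\log M$, so adding up the errors of individual neurons would give nothing useful. The theorem instead involves $\sqrt{KM}\,\tau^2$, which is small when $K$ is sufficiently smaller than $M$.

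**Remark 2.** Condition (3) cannot be dropped. Take $K=2$ and $q=3$. In $p$, one neuron reveals $S$ and the others are constant. In $p'$, each neuron reveals $S$ with probability $1/M$ and otherwise emits an erasure. Both sums equal $H(w)$, but $I_p(w)=H(w)$ while $I_{p'}(w)\to(1-e^{-1})H(w)$.

**Remark 3.** The closest comparison result known to us is the tensorization of the less-noisy order (see [15]). It assumes an ordering of each pair of component channels, whereas (4) allows cancellation between neurons. Our proof interpolates between two systems, in the spirit of [16], and uses a leave-one-out derivative of the kind found in area theorems [17].

### C. Guarantee for Finite n

**Theorem 2.** Let $M$ be large, assume (1), and put
$$\varepsilon_0=\frac{640\,Mq}{n\log(M/K)}+\Big(\frac KM\Big)^{1/8}.$$

1. The true population is admissible with probability at least $1-M^{-4}$.
2. Any two admissible populations $p',p''$ satisfy, for all $w$,
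$$|I_{p'}(w)-I_{p''}(w)|\le\varepsilon_0,\qquad |\Psi_{p'}(w)-\Psi_{p''}(w)|\le\varepsilon_0\Big(1+\sqrt{\Psi_{p'}(w)}\Big).$$

This is also proved in Appendix II. The smallest and largest admissible values of the MI therefore form a bracket of width at most $\varepsilon_0$. With probability at least $1-M^{-4}$, it contains $I_p(w)$ for every $w$. No lower bound on the response probabilities is required.

### D. Lower Bounds

Define the minimax errors
$$\mathcal R(n)=\inf_T\sup_p\mathbb E\sup_w|T(w)-I_p(w)|,\qquad \mathcal R_{\rm u}(n)=\inf_T\sup_p\mathbb E|T-I_p(w_{\rm u})|,$$
where $T$ ranges over all estimators. Both are nonincreasing in $n$, and $\mathcal R_{\rm u}\le\mathcal R$.

**Theorem 3.** There is an absolute constant $c\in(0,1)$ such that the following hold for large $M$, $q\le M$, and $n\ge1$.

1. For every $K\ge2$,
$$\mathcal R(n)\ge c\min\Big\{1,\frac{Mq}{n\log(q+Mq/K)}\Big\}.$$
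2. For $2\le K\le M$,
$$\mathcal R_{\rm u}(n)\ge c\min\Big\{1,\frac{Mq}{n\log M}\Big\}.$$

Appendix III gives the proof. It uses moment matching as in [4], [5] and rarely firing coordinates as in [9]. The dependence on $K$ comes from an additional device. Each stimulus probes one block of about $M/K$ neurons, so accuracy under all priors forces the estimator to solve the blocks separately.

**Corollary 1.** Let $M$ be large, $K\le M/\ell^{50}$, and $4(K/M)^{1/8}\le\varepsilon\le c/2$.

1. If $q\le M/K$, the least $n$ with $\mathcal R(n)\le\varepsilon$ is
$$\Theta\Big(\frac{Mq}{\varepsilon\log(M/K)}\Big),$$
with absolute constants.
2. If $q\le M$ and $K\le M^{1-\gamma}$ with $\gamma>0$, the least $n$ with $\mathcal R_{\rm u}(n)\le\varepsilon$ is $\Theta(Mq/(\varepsilon\log M))$, with constants depending only on $\gamma$.

*Proof.* Theorem 2 gives $\mathcal R(n)\le\varepsilon_0+M^{-4}\log K$. This is at most $\varepsilon$ once $n\ge1280Mq/(\varepsilon\log(M/K))$, and such $n$ satisfy (1). The converse bounds follow from Theorem 3, since $\log(q+Mq/K)\le3\log(M/K)$ in part 1. ∎

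For fixed $q$ and $K\ge M$, Theorem 3 shows that the saving disappears: estimation under all priors then requires $\Omega(M/\varepsilon)$ trials for $\varepsilon\le c/2$.

## III. Application I: Plug-In and Decoding Methods

There are two obvious ways to exploit conditional independence. One is to apply the estimators of [1] to products of single-neuron histograms. The other is to train a decoder, as is done with templates in the experiments of [1]. Both can fail when $n=o(M)$, as the following elementary examples show.

**Proposition 1.** Let $q=2$.

1. Suppose that every response is a fair coin, so that $I_p\equiv0$. Then for every $K\ge2$,
$$\mathbb E\,I_{\hat p^{(n)}}(w_{\rm u})\ge\big(1-e^{-M/(4n)}\big)\log2 .$$
The same bound holds for the anthropic correction computed from these product distributions, for every parameter $\alpha\in[0,1]$.
2. Let $K=2$. For every rule that trains a decoder on the data, there is a population with $I_p(w_{\rm u})>1/4$ on which the decoder classifies a fresh trial correctly with probability at most $\frac12+\sqrt{2n/M}$.

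See Appendix IV for the proof. For binary neurons and two stimuli, the MI can thus be estimated with vanishing error throughout $M/\log M\ll n\ll M$. In the same range, trained decoders are asymptotically at chance in the worst case. Kong and Valiant [18] found a similar separation between estimating and attaining performance for linear predictors.

## IV. Application II: Redundancy

The redundancy measure used in [1] is $r_p(w)=1-I_p(w)/\Psi_p(w)$. We set it to zero when $\Psi_p(w)=0$. The same surrogate population estimates it.

**Corollary 2.** Under the assumptions of Theorem 2, the following holds with probability at least $1-M^{-4}$. Every admissible $p'$ satisfies $|r_{p'}(w)-r_p(w)|\le6\varepsilon_0$ for all $w$ with $\Psi_p(w)\ge1/2$.

*Proof.* Suppose $p$ is admissible. Since $0\le I_{p'}\le\Psi_{p'}$,
$$|r_{p'}-r_p|\le\frac{|I_{p'}-I_p|+|\Psi_{p'}-\Psi_p|}{\Psi_p}\le\varepsilon_0\frac{2+\sqrt{\Psi_p}}{\Psi_p}\le6\varepsilon_0 .\qquad∎$$

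## V. Concluding Remarks

For conditionally independent neurons, the exponential dependence on $M$ in the finite-trial bounds of [1] can be replaced by $Mq/\log(M/K)$. In the range of Corollary 1, no estimator improves on this order.

The results concern the tested stimuli, so the stimulus-sampling bias studied in [1] remains a separate issue. They do not cover noise correlations. The estimator is defined by a feasibility problem, and we make no claim about its running time or its performance on small ensembles. Open questions include an efficient implementation for growing $K$ and the optimal rate for a single prior when $K\ge M$.

## Appendix I

### Proof of Lemma 1

Fix $m$ and $w$, and write $u_s=p_{m,s}$ and $v_s=p'_{m,s}$. Let
$$r=(1-1/M)\sum_sw_su_s+\frac1{qM}.$$
Then
$$\sum_sw_sD(u_s\|r)\le J_{p,m}(w)+2/M,\qquad J_{p',m}(w)\le\sum_sw_sD(v_s\|r). \tag{5}$$

Put $\Phi(z)=2z^2\log z-z^2+1$, so that $D(u\|r)=\sum_yr(y)\Phi\big(\sqrt{u(y)/r(y)}\big)$. Every argument of $\Phi$ here lies in $[0,\sqrt{qM}]$. On that interval, $\Phi''(z)=4+4\log z\le8\ell$. Also $\Phi(1)=\Phi'(1)=0$, and $\Phi'(z)$ has the sign of $z-1$. Hence
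$$\Phi'(z)^2=2\int_1^z\Phi'\Phi''\le16\ell\,\Phi(z),$$
so $\sqrt\Phi$ is $2\sqrt\ell$-Lipschitz there. Minkowski's inequality over the pairs $(s,y)$ gives
$$\Big(\sum_sw_sD(v_s\|r)\Big)^{1/2}\le\Big(\sum_sw_sD(u_s\|r)\Big)^{1/2}+2\sqrt\ell\,\rho(p,p').$$
Combine this with (5), and then exchange $p$ and $p'$. ∎

### Lemma 3

Let $\varphi(z)=-z\log z$. Let $U_1,U_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$ and partial sums $T_j$. There is a function $g:(0,1)\to[0,1]$ such that, for every $j\ge1$,
$$\varphi(\mu)-\mathbb E\varphi(T_j/j)=\int_0^1x^{j-1}g(x)\,dx .$$

*Proof.* The case $\mu=0$ is trivial. Otherwise $\chi(t)=\mathbb Ee^{-tU_1}$ decreases strictly from $1$ to $x_*=\mathbb P(U_1=0)$. Denote its inverse by $t(x)$. By symmetry,
$$\mathbb E\varphi(T_j/j)=\mu\log j-\mathbb E[U_1\log T_j],$$
where the last integrand is zero when $U_1=0$.

We use Frullani's formula $\log(B/A)=\int_0^\infty(e^{-tA}-e^{-tB})\,dt/t$ and the identity $\mathbb E[U_1e^{-tT_j}]=-\chi'(t)\chi(t)^{j-1}$. For $i>j$ they give
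$$\mathbb E\Big[U_1\log\frac{T_i}{T_j}\Big]=\int_{x_*}^1\frac{x^{j-1}-x^{i-1}}{t(x)}\,dx,\qquad \log\frac ij=\int_0^1\frac{x^{j-1}-x^{i-1}}{\log(1/x)}\,dx .$$
Therefore
$$\mathbb E\varphi(T_i/i)-\mathbb E\varphi(T_j/j)=\int_0^1(x^{j-1}-x^{i-1})g(x)\,dx,\qquad g(x)=\frac\mu{\log(1/x)}-\frac{\mathbf 1\{x>x_*\}}{t(x)} .$$

If $x\le x_*$, then $\log(1/x)\ge1-x_*\ge\mu$, so $0\le g(x)\le1$. If $x=\chi(t)$, Jensen's inequality gives $x\ge e^{-\mu t}$, so $g(x)\ge0$. Moreover,
$$\log(1/x)\ge1-x\ge\mu(1-e^{-t})\ge\frac{\mu t}{1+t},$$
which gives $g(x)\le1$. Finally let $i\to\infty$, using bounded convergence on both sides. ∎

### Proof of Lemma 2

The coefficients of $P_i(2u-1)$ have absolute sum $\sum_k\binom ik\binom{i+k}k\le6^i$. Thus $\sum_i|c_i|\le36^d\le\kappa^{-1/10}$. Also $Q\ge0$, $Q(1)=1$, and orthogonality gives $\int_0^1Q=d^{-2}$. By Lemma 3,
$$\varphi(\mu)-\sum_ic_i\,\mathbb E\varphi\Big(\frac{T_{ib}}{ib}\Big)=\int_0^1x^{b-1}Q(x^b)g(x)\,dx\in\Big[0,\frac1{bd^2}\Big]. \tag{6}$$

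Now write
$$J_{p,m}(w)=\sum_y\Big[\varphi\Big(\sum_sw_sp_{m,s}(y)\Big)-\sum_sw_s\varphi(p_{m,s}(y))\Big].$$
Apply (6) to the first term with
$$U_i=\sum_sw_s\mathbf 1\{\text{trial $i$ of neuron $m$ on stimulus $s$ equals }y\},$$
and to the second term with the individual indicators. Each bracket then has bias at most $1/(bd^2)$ in absolute value. Sum over $m$ and $y$. ∎

## Appendix II

Both theorems use the following uniform form of Hoeffding's inequality.

### Lemma 4

Let $M\ge20$ and $K,q\le M$, and fix $p$. Let $\tilde p$ be a random population and let $e_m\in\{0,1\}$ be random, with the pairs $(e_m,(\tilde p_{m,s})_s)$ independent across $m$. Suppose that whenever $e_m=1$, neuron $m$ of $\tilde p$ and of $p$ satisfy (3) for all $w$. Put
$$X_m(w)=e_m\big(J_{\tilde p,m}(w)-J_{p,m}(w)\big).$$
Then, with probability at least $1-M^{-5}$,
$$\Big|\sum_m\big(X_m(w)-\mathbb EX_m(w)\big)\Big|\le\omega(\tau)\Big(1+\sqrt{\Psi_p(w)}\Big)\quad\text{for all }w .$$

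*Proof.* Let $\mathcal N$ be the set of priors whose coordinates are multiples of $M^{-6}$, so that $|\mathcal N|\le M^{7K}$. We have $|X_m(w)|\le2\tau\sqrt{J_{p,m}(w)}+\tau^2$. The Euclidean norm of this vector of bounds is at most $2\tau\sqrt{\Psi_p(w)}+\tau^2\sqrt M$. By Hoeffding's inequality, the centered sum has absolute value at most
$$\sqrt{20K\ell}\,\Big(2\tau\sqrt{\Psi_p(w)}+\tau^2\sqrt M\Big)$$
for all $w\in\mathcal N$, except with probability $2M^{7K}M^{-10K}\le M^{-5}$.

Every $w$ is within total variation $\theta=M^{-5}$ of some $w^\circ\in\mathcal N$. So there are priors $u,v,v'$ with $w=(1-\theta)u+\theta v$ and $w^\circ=(1-\theta)u+\theta v'$. For any single-neuron information $J$, both $J(w)$ and $J(w^\circ)$ lie between $(1-\theta)J(u)$ and $(1-\theta)J(u)+\theta\log q+h(\theta)$, where $h$ is the binary entropy. Hence
$$|J(w)-J(w^\circ)|\le\theta(1+6\ell)\le M^{-4}.$$
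Passing from $w^\circ$ to $w$ changes the centered sum by at most $4M^{-3}$ and changes $\sqrt{\Psi_p}$ by at most $1$. The claim follows. ∎

### Proof of Theorem 1

Write $\omega=\omega(\tau)$. We may assume $\omega<1$, since both informations lie in $[0,\log K]$. Put $\delta=\sqrt\omega$ and fix the prior of $S$. Let $R_m$ and $R'_m$ be responses from $p$ and $p'$, all conditionally independent given $S$.

For $0\le t\le1-\delta$, assign each neuron a state, independently of everything else:

- with probability $t$, it reports $R_m$;
- with probability $1-\delta-t$, it reports $R'_m$;
- with probability $\delta$, it is absent.

Let $Z_m$ record the state and the report, and let $Z=(Z_1,\dots,Z_M)$. Put $F(t)=I(S;Z)$. Let $W$ and $W_{-m}$ be the posteriors of $S$ given $Z$ and given $Z_{-m}=(Z_i)_{i\ne m}$.

By conditional independence, the information that one neuron adds about $S$ can only decrease when more is revealed about the other neurons. We use this fact in Steps 1 and 2.

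*Step 1: the endpoints.* At $t=1-\delta$, the chain rule gives
$$I_p\ge F(1-\delta)=(1-\delta)\sum_mI(S;R_m\mid Z_{<m})\ge(1-\delta)\sum_mI(S;R_m\mid R_{<m})=(1-\delta)I_p .$$
Likewise $(1-\delta)I_{p'}\le F(0)\le I_{p'}$. Thus
$$|I_p-I_{p'}|\le|F(1-\delta)-F(0)|+\delta\log K. \tag{7}$$

*Step 2: the sum is small at the posterior.* The function $J_{p,m}$ is concave and $\mathbb E[W\mid Z_{-m}]=W_{-m}$. For $t>0$, therefore,
$$\mathbb E\Psi_p(W)\le\sum_mI(S;R_m\mid Z_{-m})\le\frac1t\sum_mI(S;Z_m\mid Z_{-m})\le\frac1t\sum_mI(S;Z_m\mid Z_{<m})\le\frac{\log K}t. \tag{8}$$

*Step 3: the derivative at a common posterior.* Temporarily give neuron $m$ its own parameter $t_m$. Then
$$I(S;Z)=I(S;Z_{-m})+t_mI(S;R_m\mid Z_{-m})+(1-\delta-t_m)I(S;R'_m\mid Z_{-m}).$$
With $\Delta_m=J_{p,m}-J_{p',m}$, this yields $F'(t)=\sum_m\mathbb E\Delta_m(W_{-m})$.

Let $A$ be the set of absent neurons. The event $m\in A$ has probability $\delta$, is independent of $Z_{-m}$, and implies $W=W_{-m}$. Hence
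$$F'(t)=\frac1\delta\,\mathbb E\sum_{m\in A}\Delta_m(W). \tag{9}$$
All terms are now evaluated at the same prior, so they can cancel.

*Step 4: the cancellation.* Apply Lemma 4 with $\tilde p=p'$ and $e_m=\mathbf 1\{m\in A\}$. Outside an event of probability $M^{-5}$,
$$\Big|\sum_{m\in A}\Delta_m(w)-\delta\big(\Psi_p(w)-\Psi_{p'}(w)\big)\Big|\le\omega\Big(1+\sqrt{\Psi_p(w)}\Big)$$
holds for all $w$, and in particular for $w=W$. The left side never exceeds $M\log q$, so the exceptional event contributes at most $M^{-3}\le\omega$ to its expectation. Combining (4), (8), (9), and Jensen's inequality gives
$$|F'(t)|\le\beta+\frac{2\omega}\delta+\Big(\sigma+\frac\omega\delta\Big)\sqrt{\frac{\log K}t}.$$
Integrate over $t$ and use (7):
$$|I_p-I_{p'}|\le\beta+2\sigma\sqrt{\log K}+\sqrt\omega\,\big(2+2\sqrt{\log K}+\log K\big).$$
The inequality $2\sqrt x\le1+x$ finishes the proof. ∎

### Proof of Theorem 2

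Put $\eta=\ell^2/\sqrt M$ and $\tau=\ell^3/\sqrt M$. For large $M$, Lemma 1 shows that $\rho(p,p')\le2\eta$ implies (3). Its proof involves one neuron at a time, so this implication also holds neuron by neuron. For large $M$ we also have $\omega=\omega(\tau)\le\ell^7\sqrt\kappa$.

*Part 1.* Let $j\in\{b,2b,\dots,(2d-1)b,n\}$. Then $j\ge n/(4d)\ge Mq/\ell^2$. An empirical frequency $\hat u$ of $j$ trials with mean $u$ satisfies
$$\mathbb P\big((\sqrt{\hat u}-\sqrt u)^2>10\ell/j\big)\le2M^{-10}.$$
This is the Chernoff bound, because the binary divergence dominates $(\sqrt{\hat u}-\sqrt u)^2$.

Let $e_m$ indicate that $\big\|\sqrt{\hat p^{(j)}_{m,s}}-\sqrt{p_{m,s}}\big\|_2\le\eta$ for all $s$. Since $10q\ell/j\le\eta^2$, we have $\mathbb P(e_m=0)\le2KqM^{-10}\le2M^{-8}$.

Apply Lemma 4 with $\tilde p=\hat p^{(j)}$. Removing the indicators changes the expected sum by at most $2M^{-7}\ell\le\omega$. Now take a union bound over the at most $2d$ values of $j$. With probability at least $1-M^{-4}$, all indicators equal one and
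$$\big|\Psi_{\hat p^{(j)}}(w)-\mathbb E\Psi_{\hat p^{(j)}}(w)\big|\le2\omega\Big(1+\sqrt{\Psi_p(w)}\Big)\quad\text{for all }j,w .$$
Since $\kappa\le\ell^{-50}$,
$$2\omega\sum_i|c_i|\le2\ell^7\kappa^{2/5}\le\kappa^{1/4}.$$
Together with the bias bound of Lemma 2, this shows that $p$ is admissible.

*Part 2.* Two admissible populations satisfy $\rho(p',p'')\le2\eta$, and hence (3). Minkowski's inequality then gives $\sqrt{\Psi_{p''}}\le\sqrt{\Psi_{p'}}+\ell^3$. By (2),
$$|\Psi_{p'}-\Psi_{p''}|\le2\beta_0+(2+\ell^3)\kappa^{1/4}+2\kappa^{1/4}\sqrt{\Psi_{p'}} .$$
Theorem 1 now bounds $|I_{p'}-I_{p''}|$ by
$$2\beta_0+\kappa^{1/4}\big(2+\ell^3+4\sqrt\ell+(3+2\ell)\ell^{7/2}\big)\le2\beta_0+\ell^5\kappa^{1/4}.$$
Both claims follow from $\ell^5\kappa^{1/4}\le\kappa^{1/8}$. ∎

## Appendix III

Let
$$G(u,v)=(u+v)\log(u+v)-u\log u-v\log v .$$
This is the contribution to $H(S\mid R)$ of a response pattern that two stimuli produce with joint probabilities $u$ and $v$. The function $G$ is concave, homogeneous of degree one, and nondecreasing in each argument. It satisfies $G(0,v)=0$ and $0\le G\le u+v$. Put $x_0=e^{-23}$.

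### Lemma 5

For every integer $L\ge2$ there are random variables $V^{(0)},V^{(1)}\in[0,L^2]$, both of mean $x_0$, whose first $L$ moments agree and which satisfy
$$\mathbb EG(V^{(1)},1)-\mathbb EG(V^{(0)},1)\ge x_0 .$$

*Proof.* Let $x_1,\dots,x_{L+1}$ be the extremal points of the degree-$L$ Chebyshev polynomial transplanted to $[1,L^2]$. Let $\Lambda_i$ be their Lagrange basis polynomials. The signs of $\Lambda_i(x_0)$ alternate, so $\sum_i|\Lambda_i(x_0)|$ is the absolute value of the transplanted Chebyshev polynomial at $x_0$. This is at most $((L+1)/(L-1))^L\le9$.

The signed measure $\delta_{x_0}-\sum_i\Lambda_i(x_0)\delta_{x_i}$ annihilates polynomials of degree at most $L$. Its positive and negative parts thus have the same mass, which is at most $5$. Normalize them to probability measures $\nu_1$ and $\nu_0$.

The function $G(x,1)/x=\log(1+1/x)+x^{-1}\log(1+x)$ lies in $[0,2]$ for $x\ge1$ and is at least $23$ at $x_0$. Its integral against $\nu_1-\nu_0$ is therefore at least $(23-18)/5=1$.

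Following the change of measure in [5], give $V^{(\theta)}$ the law $(x_0/x)\nu_\theta(dx)$, with the remaining mass at zero. All the claims follow. ∎

### Proof of Theorem 3

*Step 1: a random population.* Take $k$ blocks of $M_0$ neurons each, and put
$$N=M_0(q-1),\qquad a=\frac1{100nL},\qquad\lambda=kNa .$$
The parameters will be chosen so that
$$\lambda\le\frac{x_0}{1024},\qquad\frac L{\sqrt N}\le\frac{x_0}{384},\qquad L^2\le kM_0. \tag{10}$$

Call response $q$ silence, and fix hidden bits $\xi\in\{0,1\}^k$. For each neuron $m$ in block $i$ and each $y<q$, draw an independent copy $V_{m,y}$ of $V^{(\xi_i)}$. There are $k+1$ stimuli:

- Under stimulus $0$, neuron $m$ emits $y<q$ with probability $aV_{m,y}$.
- Under stimulus $i\in\{1,\dots,k\}$, each neuron in block $i$ emits each $y<q$ with probability $ka$. All other neurons are silent.

By (10), each neuron is silent with probability at least $1/2$, so these are valid distributions.

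*Step 2: the data hide the bits.* We claim that changing the law of one $V_{m,y}$ from that of $V^{(0)}$ to that of $V^{(1)}$ changes the marginal law of the data by at most $e^{-2L}$ in total variation.

Only the trials of neuron $m$ on stimulus $0$ are affected. Condition on the other $V$'s, and on the positions and values of those trials whose response is neither $y$ nor $q$. The law of this conditioning information does not involve $V_{m,y}$. There remain $n'\le n$ Bernoulli trials with parameter $a'V_{m,y}$, where $a'\le2a$.

Expand the probability of each binary string in powers of $V_{m,y}$. Powers up to $L$ cancel in expectation. The $\ell_1$ distance is therefore at most
$$\sum_{r>L}2^r\binom{n'}r(2aL^2)^r\le\sum_{r>L}\Big(\frac{4e}{100}\Big)^r\le e^{-2L}. \tag{11}$$

*Step 3: the information reveals the bits.* For $\zeta\in\{0,1\}^k$, give weight $1/2$ to stimulus $0$ and weight $\zeta_i/(2k)$ to stimulus $i$. Any remaining weight goes to an extra stimulus that a separate neuron identifies with certainty. Let $\mathcal H(\zeta)$ be the resulting value of $H(S\mid R)$. Put $\Gamma=a\sum_{m,y}V_{m,y}$, so that $\mathbb E\Gamma=\lambda x_0$ for every $\xi$. We split the response patterns of stimuli $0,\dots,k$ into three classes.

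*(i) All neurons silent.* This pattern contributes $G(U/2,v)$ plus a nonrandom function of $\zeta$. Here $v\le1/2$ depends only on $\zeta$, and $U$ is the probability of total silence under stimulus $0$. We have $1-\Gamma\le U\le1-\Gamma+\Gamma^2/2$. Put $U_*=1-\lambda x_0\ge1/2$. Concavity and monotonicity of $G$ give
$$|G(U/2,v)-G(U_*/2,v)|\le\frac{G(U_*/2,v)}{U_*}|U-U_*|\le2|\Gamma-\mathbb E\Gamma|+\Gamma^2 .$$

*(ii) At least two active neurons.* Each such pattern is possible under at most two stimuli. Their total contribution is at most their total probability, which is at most $\Gamma^2+\lambda^2$.

*(iii) Exactly one active neuron.* Suppose it is neuron $m$ in block $i$, emitting $y$. By homogeneity and monotonicity, the pattern contributes $\zeta_i\frac a2G(V_{m,y},1)$ times a factor in $[1-\Gamma-\lambda,1]$. Replacing all these factors by one costs at most $(\Gamma+\lambda)^2/2\le\Gamma^2+\lambda^2$.

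Let $B_i=\frac a2\sum G(V_{m,y},1)$, where the sum is over block $i$. We have shown that, for a nonrandom function $C(\zeta)$ not depending on $\xi$,
$$\Big|\mathcal H(\zeta)-C(\zeta)-\sum_i\zeta_iB_i\Big|\le2|\Gamma-\mathbb E\Gamma|+3\Gamma^2+2\lambda^2 .$$

The mean of $B_i$ is a number $b_{\xi_i}$, and Lemma 5 gives $b_1-b_0\ge\lambda x_0/(2k)$. Since $\mathbb EV^2\le L^2$, the standard deviations of $\Gamma$ and of $kB_i$ are at most $\lambda L/\sqrt N$. In particular, $\mathbb E\Gamma^2\le2\lambda^2$. Define
$$A_\xi(\zeta)=C(\zeta)+\sum_i\zeta_ib_{\xi_i}.$$
Then (10) gives
$$\mathbb E\|\mathcal H-A_\xi\|_\infty\le8\lambda^2+\frac{3\lambda L}{\sqrt N}\le\frac{\lambda x_0}{64}. \tag{12}$$
Estimating the MI under a known prior is equivalent to estimating $H(S\mid R)$, so we work with the latter.

In both applications below, $M/4\le kM_0\le M$ and $L=O(\ell)$. Thus the third condition in (10) holds for large $M$, and
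$$\frac{Mq}{800nL}\le\lambda\le\frac{Mq}{100nL}.$$
The first condition in (10) holds for $n\ge n_*=\lceil11Mq/(x_0L)\rceil$. It suffices to prove a lower bound of order $\lambda$ for these $n$. Monotonicity in $n$ then gives a constant lower bound for $n<n_*$.

*Step 4: part 1 for $K\ge3$.* Take
$$k=\min\{K-2,\lfloor M/C_0\rfloor\},\qquad M_0=\lfloor(M-1)/k\rfloor,\qquad L=\lceil\log N\rceil .$$
Choose the absolute constant $C_0$ large enough to ensure $L\ge2$ and the second condition in (10). One neuron identifies the extra stimulus, and unused neurons are silent. Unused stimuli behave like the extra stimulus and get weight zero. Note that $L=O(\log(q+Mq/K))$.

Draw $\xi$ uniformly. The blocks are independent. By (11), the two data laws for one block are within total variation $Ne^{-2L}\le1/2$. Every estimator $\hat\xi$ therefore has expected Hamming error $\mathbb E\,d_H(\hat\xi,\xi)\ge k/4$.

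For any $\xi,\xi'$, choose $\zeta$ to indicate the larger of the sets $\{i:\xi_i>\xi'_i\}$ and $\{i:\xi_i<\xi'_i\}$. This shows that
$$\|A_\xi-A_{\xi'}\|_\infty\ge\tfrac12(b_1-b_0)\,d_H(\xi,\xi').$$
Given an estimator $T$ of $\mathcal H$, let $\hat\xi$ minimize $\|T-A_{\hat\xi}\|_\infty$. Then
$$\mathbb E\|T-A_\xi\|_\infty\ge\tfrac12\,\mathbb E\|A_{\hat\xi}-A_\xi\|_\infty\ge\frac{\lambda x_0}{32}.$$
Subtracting (12) gives $\mathcal R(n)\ge\lambda x_0/64$.

*Step 5: part 2.* Partition the stimuli into $\lfloor K/2\rfloor$ pairs and at most one singleton. Use $\lceil\log_2K\rceil$ deterministic neurons to encode the group. On the remaining $M_0\ge M/2$ neurons, give each pair an independent copy of the construction with $k=1$ and $L=\lceil3\ell\rceil$. These neurons are silent under the singleton. All pairs use the same hidden bit $\theta$. The second condition in (10) holds for large $M$.

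Under the uniform prior, $H(S\mid R)$ is $2/K$ times the sum of the values $\mathcal H(1)$ over the pairs. By (12), its mean absolute deviation from
$$\mu_\theta=\frac2K\Big\lfloor\frac K2\Big\rfloor A_\theta(1)$$
is at most $\lambda x_0/64$. Also $\mu_1-\mu_0\ge\lambda x_0/3$.

There are at most $M^3$ variables $V$. By (11), the two data laws are within total variation $M^3e^{-2L}\le1/2$. Every estimator $T$ hence satisfies
$$\mathbb E_0|T-\mu_0|+\mathbb E_1|T-\mu_1|\ge\frac{\mu_1-\mu_0}2 .$$
It follows that $\mathcal R_{\rm u}(n)\ge\lambda x_0(1/12-1/64)$. This proves part 2. It also proves part 1 for $K=2$, since $\log(q+Mq/2)\ge\ell$. ∎

## Appendix IV

### Proof of Proposition 1

For two equally likely stimuli with response laws $P$ and $P'$, the inequality $h(u)\le2\sqrt{u(1-u)}\log2$ [19] gives
$$I(S;R)\ge\Big(1-\sum_r\sqrt{P(r)P'(r)}\Big)\log2. \tag{13}$$
The sum, called the affinity, factors over conditionally independent neurons.

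*Part 1.* The uniform prior is an average of uniform priors on pairs. By concavity of the MI, it suffices to treat $K=2$. A neuron with empirical firing frequencies $\hat u,\hat u'$ has affinity at most $1-(\hat u-\hat u')^2/2$, whose expectation is $1-1/(4n)$. Independence and (13) give the bound. The anthropic estimate is nondecreasing in $\alpha$ [1, Lemma 1] and equals the plug-in estimate at $\alpha=0$.

*Part 2.* Label stimuli and responses by $\pm1$. For $\xi\in\{\pm1\}^M$, let neuron $m$ have mean $s\xi_m/\sqrt M$ under stimulus $s$. The affinity is $(1-1/M)^{M/2}\le e^{-1/2}$, so (13) gives $I_p(w_{\rm u})>1/4$.

Draw $\xi$ uniformly, and put $\mu_m=\mathbb E[\xi_m\mid\text{data}]$. A sign with mean $\mu$ has divergence between $\mu^2/2$ and $\mu^2$ from a fair sign. Since neuron $m$ is observed $2n$ times,
$$\mathbb E\mu_m^2\le2I(\xi_m;\text{data})\le4n/M .$$
Given the data and a fresh stimulus $S$, the fresh responses are independent with means $S\mu_m/\sqrt M$. Hence $I(S;R\mid\text{data})\le4n/M$. By Pinsker's inequality, the decoder's success probability, averaged over $\xi$, is at most $\frac12+\sqrt{2n/M}$. Some $\xi$ does no better than this average. ∎
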